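# How cold is a dataset? The temperature posterior of a restricted Boltzmann machine with binary synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature strength hidden in a dataset can be learned by iteratively imposing the Nishimori condition, an instance of Expectation-Maximization (EM). We ask whether this iteration can settle on a wrong temperature. We consider a restricted Boltzmann machine with one hidden neuron and binary synapses, at data density $\alpha$ and true inverse temperature $\beta_*$. When $\alpha\beta_*^4>1$, we prove that the log-posterior per neuron is asymptotically flat up to $1/(\beta_*\sqrt\alpha)$, increases from there to $\beta_*$, and decreases afterwards. Every start beyond the plateau therefore reaches any prescribed neighborhood of the truth in a bounded number of steps, and we compute the final rate of convergence. The plateau carries arbitrarily many spurious maxima with positive probability. When $\alpha\beta_*^4\le1$, a cold start stalls at $\alpha^{-1/4}$, whatever $\beta_*$ is. Replica symmetry is not assumed: the main step shows that the Nishimori condition forces it.

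## I. Introduction

A Bayesian learner who extracts a feature from unlabeled examples needs to know how strong that feature is. In statistical mechanics this strength is an inverse temperature, and it usually has to be learned from the same examples. The standard method is EM [1], which adjusts the temperature until the energy satisfies Nishimori's identity [2,3]. The true temperature satisfies this identity. To trust the method, one needs to know whether other temperatures do too.

Huang [4] introduced this iteration for a restricted Boltzmann machine (RBM) with binary synapses and used it to measure the temperature of handwritten digits. He cautioned that the posterior of the temperature might have several maxima, and suggested restarts. In related models, EM has been observed to stall in a paramagnetic phase [3], and the limiting marginal likelihood can have several critical points [5]. Global convergence is known for the mean of a balanced mixture of two Gaussians [6]. There the latent variables are independent given the data, whereas here they form a spin glass.

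At the true temperature the RBM is described by the replica symmetric formula for rank-one estimation [7]. EM, however, visits wrong temperatures, where replica calculations find a spin glass phase [8]. Parisi-type formulas cover mismatched inference for symmetric matrices [9], and variational formulas have recently been proved for bipartite Ising spin glasses [10]. These are optimizations over functional order parameters. To our knowledge, they have not been used to locate the stationary points of the likelihood.

Here we determine the sign of the slope of the likelihood without solving such a problem. We show that any solution of the cavity equations on which EM does not decrease $\beta$ is replica symmetric. For replica symmetric solutions, an elementary inequality shows that EM moves towards the truth.

Sec. II defines the model and states the results. Sec. III analyzes the cavity equations. Sec. IV deduces the shape of the posterior and the behavior of EM, and Sec. V concludes. The derivation of the cavity equations and the expansion on the plateau are in the appendices.

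## II. Learning the temperature of a restricted Boltzmann machine

### A. The model and the EM iteration

A feature $\xi^*$ is drawn uniformly from $\{\pm1\}^N$. Then $M$ examples $\sigma^\mu\in\{\pm1\}^N$ are drawn independently from
$$P(\sigma\mid\xi^*)=\frac{\cosh(\beta_*\,\xi^*\!\cdot\sigma/\sqrt N)}{[2\cosh(\beta_*/\sqrt N)]^N}.$$
Equivalently, each example has a uniform hidden state $h^*_\mu=\pm1$, and the $\sigma_i^\mu$ are conditionally independent with means $\tau\xi_i^*h^*_\mu$, where $\tau=\tanh(\beta_*/\sqrt N)$. We fix $\beta_*>0$ and let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one.

Under a flat prior, the posterior density of $\beta\ge0$ is proportional to
$$L_N(\beta)=\frac{Z_N(\beta)}{\cosh(\beta/\sqrt N)^{MN}},\qquad Z_N(\beta)=2^{-N-M}\sum_{\xi,h}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i,\mu}\sigma_i^\mu\xi_ih_\mu\Big).$$
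Put $\ell_N=N^{-1}\ln L_N$. The iteration of Ref. [4], with the energy evaluated exactly and without damping, is
$$\beta_{n+1}=\Psi_N(\beta_n),\qquad \Psi_N(\beta)=\sqrt N\tanh^{-1}\frac{\partial_\beta\ln Z_N(\beta)}{M\sqrt N}.\tag{1}$$
The map $\Psi_N$ is nondecreasing because $\ln Z_N$ is convex, and $\Psi_N(\beta)-\beta$ has the sign of $\ell_N'(\beta)$. Its fixed points are the solutions of the Nishimori condition.

### B. Main results

Define
$$\beta_c=\alpha^{-1/4},\qquad \bar\beta=\max(\beta_*,\beta_c),\qquad \beta_p=\beta_c^2/\bar\beta.$$
The condition $\beta_*>\beta_c$ is the learnable regime $\alpha>\beta_*^{-4}$ of Ref. [4]. In it, $\beta_p<\beta_c<\bar\beta$. Otherwise the three values coincide.

**Theorem 1 (shape of the posterior).**

(a) On compact subsets of $[0,\beta_p)$, both $\ell_N$ and $\ell_N'$ tend to zero uniformly in probability.

(b) For every $\epsilon>0$ there is $c>0$ such that, w.h.p.,
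$$\operatorname{sgn}(\bar\beta-\beta)\,\ell_N'(\beta)\ge c\qquad\text{for all }\beta\ge\beta_p+\epsilon\text{ with }|\beta-\bar\beta|\ge\epsilon.$$

To state the rate of EM, suppose $\beta_*>\beta_c$. Let $z$ be a standard Gaussian, and let $(q_1,q_2)$ be the unique positive solution of
$$q_k=\mathbb E\,t_k^2,\qquad t_k=\tanh(\gamma_k+\sqrt{\gamma_k}\,z),\qquad \gamma_1=\alpha\beta_*^2q_2,\quad\gamma_2=\beta_*^2q_1.\tag{2}$$
These are the saddle-point equations of Ref. [4] at the true temperature. Set
$$c_k=\frac{\gamma_k}{q_k}\,\mathbb E\big[(1-t_k^2)(1-2t_k^2)\big],\qquad J=q_1q_2\,\frac{(1+c_1)(1+c_2)}{1-c_1c_2}.\tag{3}$$

**Theorem 2 (convergence of EM).**

(a) Let $\beta_*>\beta_c$. For every $\epsilon>0$ there is $K$, independent of $N$, such that w.h.p. $|\beta_n-\beta_*|\le\epsilon$ for all $n\ge K$ and all starting points $\beta_0\ge\beta_p+\epsilon$.

(b) In the same regime $0<J\le1$. For every $\eta>0$ there is $\delta>0$ such that, for each $\epsilon>0$, w.h.p.
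$$\Big|\frac{\Psi_N(\beta)-\beta_*}{\beta-\beta_*}-(1-J)\Big|\le\eta\qquad\text{whenever }\epsilon\le|\beta-\beta_*|\le\delta.$$

(c) If $\beta_*\le\beta_c\le\beta_0$, then $\lim_{n\to\infty}\limsup_{N\to\infty}\Pr(|\beta_n-\beta_c|>\epsilon)=0$ for every $\epsilon>0$.

Thus any start $\beta_0\ge\alpha^{-1/4}$ works throughout the learnable regime, and this rule needs no knowledge of $\beta_*$. Expanding Eqs. (2) and (3) near the learning threshold gives a critical slowing down,
$$J\sim\frac{2\sqrt\alpha}{(1+\sqrt\alpha)^2}\,(\alpha\beta_*^4-1).$$

A hot start can fail permanently, even when the feature is learnable.

**Theorem 3 (traps on the plateau).** There is $\delta\in(0,\beta_p)$ such that $\ln L_N$ converges in law, with all its derivatives, uniformly on $[0,\delta]$ to
$$G(\beta)=\sum_{k\ge2}\Big[z_k\frac{(\alpha\beta^4)^{k/2}}{\sqrt{2k}}+\frac{(\alpha\beta^2\beta_*^2)^k}{2k}-\frac{(\alpha\beta^4)^k}{4k}\Big],\tag{4}$$
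where the $z_k$ are independent standard Gaussians. For every $n$, with probability bounded away from zero as $N\to\infty$, the posterior has at least $n$ local maxima in $(0,\delta)$ and $\Psi_N$ maps $[0,\delta]$ into itself. The probability that $\beta=0$ is a local maximum tends to $\Pr(z>\alpha\beta_*^4/2)$.

## III. Cavity equations and the Nishimori condition

### A. One spin in a hierarchical cavity field

Without replica symmetry, a cavity field is described by its mean $a$ and by a bounded random variable $T\ge0$, the covariance of the field between two replicas. Let $\zeta(s)=\Pr(T\le s)$, let $T^-$ be the essential infimum of $T$, and take a constant $S$ larger than its essential supremum. Consider the Parisi equation and its diffusion,
$$\partial_su+\tfrac12\big(u_{xx}+\zeta u_x^2\big)=0,\qquad u(S,x)=\ln\cosh x,$$
$$dX_s=\zeta(s)u_x(s,X_s)\,ds+dW_s,\qquad X_0=a.$$
The response of the spin is
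$$m=u_x(0,a),\qquad p(s)=\mathbb E\,u_x(s,X_s)^2,\qquad \chi=1-\mathbb E\,p(T).\tag{5}$$
The choice of $S$ is immaterial.

We use the standard regularity of this equation [11]. The spatial derivatives of $u$ are bounded, Itô's formula applies to them, and they depend continuously, in the uniform norm, on the law of $T$. Hence $m$, $\chi$ and the function $p$ are continuous in $a$ and in the law of $T$. If $T$ is constant, then
$$m=\mathbb E\tanh(a+\sqrt Tz),\qquad p(T)=\mathbb E\tanh^2(a+\sqrt Tz).$$

**Lemma 1.** Let $a\ge0$. Then $0<\chi\le1$, and:

(i) $a\chi\le m\le a$;

(ii) $p(0)=m^2$, and $0<p'(s)<\chi$ for $s>0$;

(iii) $p(T^-)\ge m^2+\chi^2T^-$;

(iv) if $\mathbb E[Tp(T)]\le am$, then $m^2+\chi^2T^-\ge\chi T^-$, and therefore $p(T^-)\ge\chi T^-$.

*Proof.* Put $U_s=u_x(s,X_s)$ and $V_s=u_{xx}(s,X_s)$. Itô's formula gives
$$dU=V\,dW,\qquad dV=-\zeta V^2ds+u_{xxx}\,dW.$$
Hence $p'(s)=\mathbb EV_s^2$ and
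$$V_s=\mathbb E\Big[1-U_S^2+\int_s^S\zeta V^2\,\Big|\,X_s\Big].\tag{6}$$
Since $0\le\zeta\le1$, this identity, applied from an arbitrary starting point, gives $0<u_{xx}\le1-u_x^2$. It also shows that $\mathbb EV_s$ is nonincreasing, is constant on $[0,T^-]$, and starts from
$$V_0=1-p(S)+\int_0^S\zeta p'=1-\mathbb E\,p(T)=\chi.$$

For $s>0$ we have $X_s\ne0$ almost surely. As $u_x$ is odd and strictly increasing, it follows that $0<V_s<1$. Thus $0<\mathbb EV_s^2<\mathbb EV_s\le\chi$, which is (ii). On $[0,T^-]$ we have $p'\ge(\mathbb EV)^2=\chi^2$, which is (iii).

The function $w=u_{xxx}$ solves
$$\partial_sw+\tfrac12w_{xx}+\zeta u_xw_x+3\zeta u_{xx}w=0.$$
It vanishes at $x=0$, and $w(S,x)\le0$ for $x\ge0$. The Feynman–Kac formula with killing at zero gives $w\le0$ for $x\ge0$. So $u_x(0,\cdot)$ is concave on $[0,\infty)$, vanishes at zero, has slope at most one, and has slope $\chi$ at $a$. This gives (i).

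Finally, the hypothesis of (iv) implies $T^-(1-\chi)\le\mathbb E[Tp(T)]\le am$. By (i),
$$m^2\ge\chi\,am\ge\chi(1-\chi)T^-.$$
Adding $\chi^2T^-$ proves (iv). ∎

For a constant $T=\beta^2q$ with $q=p(T)$, the conclusion of (iv) reads $\beta^2(1-q)\le1$. This is the condition under which Brennecke and Yau proved the replica symmetric formula for the Sherrington–Kirkpatrick model [12]. Here it is a consequence of an energy inequality, for an arbitrary hierarchy.

### B. Cavity equations for the RBM

Index $1$ refers to the synapses $\xi$ and index $2$ to the hidden states $h$. We add an auxiliary field $b\ge0$ on the synapses, in the direction of $\xi^*$.

A *solution* at $(\beta,b)$, with $\beta>0$, consists of numbers $m_1,m_2\in[0,1]$ and the law of a pair $(R_1,R_2)\in[0,1]^2$. These represent the overlaps with the truth and the overlaps between two replicas. With
$$a_1=\alpha\beta\beta_*m_2+b,\qquad T_1=\alpha\beta^2R_2,\qquad a_2=\beta\beta_*m_1,\qquad T_2=\beta^2R_1,\tag{7}$$
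we require that $m_k$ be the magnetization (5) of $(a_k,T_k)$, and that
$$R_k=p_k(T_k)\quad\text{almost surely},\qquad k=1,2.\tag{8}$$
In particular $\chi_k=1-\mathbb ER_k$. The essential infimum of $R_k$ is $r_k=p_k(T_k^-)\ge m_k^2$.

The *drift* of a solution is
$$D=\beta_*m_1m_2-\beta\,\mathbb E[R_1R_2].\tag{9}$$
It will turn out to be the limiting EM step.

A solution at $b=0$ is *admissible* if it is a limit of solutions with $b>0$, where $\beta$ may vary along the sequence and laws converge weakly. By continuity of (5), limits of solutions are solutions. The admissible solutions with $\beta$ in a compact subset of $(0,\infty)$ therefore form a compact set, on which $D$ is continuous.

**Lemma 2.** If $\beta<\beta_p$, every solution at $b=0$ has $D=0$. If $\beta>\beta_p$, every admissible solution has $\mathbb E[R_1R_2]>0$.

*Proof.* The condition $\beta<\beta_p$ says that $\alpha\beta^2\beta_*^2<1$ and $\alpha\beta^4<1$. Lemma 1(i) gives $m_1\le\alpha\beta^2\beta_*^2m_1$, so $m_1=m_2=0$. Then $p_k(s)\le s$, so $R_1\le\alpha\beta^4R_1$ and $R_1=R_2=0$.

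Now suppose that an admissible solution has $R_1R_2=0$ almost surely. By Eq. (8) and Lemma 1(ii), if one overlap is positive then so is the other. Hence both vanish, and $\chi_1,\chi_2\to1$ along the approximating solutions. These solutions have $b>0$, so their $m_k$ and $r_k$ are positive. Multiplying the two inequalities $m_k\ge\chi_ka_k$, and likewise the two inequalities $r_k\ge\chi_k^2T_k^-$, gives
$$\alpha\beta^2\beta_*^2\chi_1\chi_2\le1,\qquad \alpha\beta^4\chi_1^2\chi_2^2\le1.$$
In the limit, $\beta\le\beta_p$. ∎

### C. A non-negative drift forces replica symmetry

**Lemma 3.** Consider a solution at $b=0$ with $m_1m_2>0$. If
$$p_k(T_k^-)\ge\chi_kT_k^-\qquad(k=1,2),\tag{10}$$
then $R_1$ and $R_2$ are constant. Condition (10) holds whenever $D\ge0$.

*Proof.* We have $T_k^->0$. For $s>T_k^-$, Lemma 1(ii) and Eq. (10) give
$$p_k(s)<r_k+\chi_k(s-T_k^-)\le r_k\,s/T_k^-.$$
Taking $k=1$ shows that $R_1/r_1\le R_2/r_2$, strictly on the event $R_2>r_2$. Taking $k=2$ gives the reverse inequality, strictly on the event $R_1>r_1$. Both events must therefore have probability zero.

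For the last claim, Eqs. (7) and (8) give
$$a_1m_1-\mathbb E[T_1p_1(T_1)]=\alpha\beta D,\qquad a_2m_2-\mathbb E[T_2p_2(T_2)]=\beta D.$$
So the single inequality $D\ge0$ is the hypothesis of Lemma 1(iv) in both layers at once. ∎

### D. The drift of a replica symmetric solution

Let $H=a+\sqrt Tz$ with constants $a,T>0$, and put $m=\mathbb E\tanh H$ and $q=\mathbb E\tanh^2H$. The densities of $H$ at $x$ and $-x$ have ratio $e^{2ax/T}$. Hence, for bounded odd $f$,
$$\mathbb Ef(H)=\mathbb E[f(H)\tanh(aH/T)].\tag{11}$$
If $T\ne a$ and $x\neq0$, concavity of $\tanh$ on $[0,\infty)$ places $\tanh(ax/T)/\tanh x$ strictly between $1$ and $a/T$. Taking $f=\tanh$ in Eq. (11), we obtain
$$\ln\frac qm=\theta(a,T)\ln\frac Ta,\qquad 0\le\theta(a,T)<1.\tag{12}$$

On the diagonal $a=T=\gamma$ we have $q=m$, so $\theta$ extends continuously to it. Writing $t=\tanh H$, Gaussian differentiation and Eq. (11) give
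$$\theta(\gamma,\gamma)=\frac\gamma q\,\partial_T(q-m)=\frac\gamma q\,\mathbb E[(1-t^2)(1-2t^2)]<\frac{\gamma(1-q)}q\le1.\tag{13}$$
The last inequality is Lemma 1(iv). Thus Eq. (12) holds on the diagonal too.

Along the diagonal, the same calculation gives $0<dq/d\gamma=\mathbb E(1-t^2)^2<q/\gamma$. So $q$ increases with $\gamma$, while $q/\gamma$ decreases strictly from $1$ to $0$. It follows that Eq. (2) has exactly one positive solution when $\alpha\beta_*^4>1$.

Now take a solution at $b=0$ with $m_1m_2>0$ and constant overlaps. Put
$$\rho=\ln(\beta/\beta_*),\qquad y_k=\ln(R_k/m_k),\qquad \theta_k=\theta(a_k,T_k).$$
Eqs. (7) and (12) become
$$y_1=\theta_1(\rho+y_2),\qquad y_2=\theta_2(\rho+y_1).\tag{14}$$
Since $D=\beta_*m_1m_2(1-e^{\rho+y_1+y_2})$, solving for $y_1+y_2$ yields
$$D=\beta_*m_1m_2\Big[1-\Big(\frac\beta{\beta_*}\Big)^{\kappa}\Big],\qquad \kappa=\frac{(1+\theta_1)(1+\theta_2)}{1-\theta_1\theta_2}\ge1.\tag{15}$$

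**Proposition 4.** Let $\beta>\beta_p$. An admissible solution with $D\ge0$ has $m_1m_2>0$ and constant overlaps, and $\beta\le\beta_*$. For such a solution, $D=0$ if and only if $\beta=\beta_*$. In that case $m_k=R_k=q_k$, the solution of Eq. (2).

*Proof.* Lemma 2 and $D\ge0$ give $m_1m_2>0$. Lemma 3 makes the overlaps constant, and Eq. (15) gives the sign of $D$. If $\beta=\beta_*$, Eq. (14) forces $y_1=y_2=0$. ∎

## IV. Shape of the posterior and convergence of the iteration

### A. The slope of the likelihood is a drift

A gauge transformation sets $\xi^*$ and $h^*$ to all ones, so that the $\sigma_i^\mu$ are i.i.d. with mean $\tau$. With independent standard Gaussians $g_{i\mu}$, define
$$\mathcal H(\xi,h)=\frac\beta{\sqrt N}\sum_{i,\mu}\Big(g_{i\mu}+\frac{\beta_*}{\sqrt N}\Big)\xi_ih_\mu+b\sum_i\xi_i,$$
$$\Phi_N(\beta,b)=\frac1N\,\mathbb E\ln\Big(2^{-N-M}\sum_{\xi,h}e^{\mathcal H}\Big).$$

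Replace the $\sigma_i^\mu$ one at a time by $g_{i\mu}+\beta_*/\sqrt N$. The means differ by $O(N^{-3/2})$ and the variances by $O(N^{-1})$, while the $j$-th derivative of $\ln Z_N$ in one entry is $O(N^{-j/2})$. A third-order Taylor expansion therefore gives
$$\mathbb E\ln Z_N=N\Phi_N(\beta,0)+O(\sqrt N).$$
The Efron–Stein inequality gives $\operatorname{Var}\ln Z_N=O(N)$.

The functions $\Phi_N$ are convex, locally uniformly bounded, and even in each variable. Every subsequence has a further subsequence along which they converge locally uniformly to a convex function $\Phi$. It suffices to argue along such a subsequence, provided that our constants do not depend on it. Put
$$\ell(\beta)=\Phi(\beta,0)-\alpha\beta^2/2.$$
Its one-sided derivatives satisfy $\ell'_-\le\ell'_+$.

By convexity of $\ln Z_N$, we have $\ell_N\to\ell$ locally uniformly in probability. Moreover, for each $\eta>0$, w.h.p. and uniformly for bounded $\beta$,
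$$\ell'_-(\beta-\eta)-2\alpha\eta\le\ell_N'(\beta)\le\ell'_+(\beta+\eta)+2\alpha\eta,\qquad \Psi_N(\beta)=\beta+\frac{\ell_N'(\beta)}\alpha+o(1).\tag{16}$$

**Proposition 5.** For $\beta,b>0$ there is a solution such that $(\alpha(\beta+D),m_1)$ is a subgradient of $\Phi$ at $(\beta,b)$.

The proof is in Appendix A. Let $b\downarrow0$ at a point where $\ell$ is differentiable, and then take limits of such points from either side. By compactness,
$$\text{for every }\beta>0,\text{ each of }\ell'_\pm(\beta)\text{ equals }\alpha D\text{ for some admissible solution at }\beta.\tag{17}$$

We also need two bounds:
$$\ell(\beta)\le\ell(\beta_*)\quad\text{for all }\beta,\qquad\qquad \ell(\beta)\ge0\quad\text{for }0\le\beta\le\beta_*.\tag{18}$$
The quantity $N\Phi_N(\beta,0)-M\beta^2/2$ is the expected log-likelihood ratio of the Gaussian model with parameter $\beta$ against pure noise. The first bound is therefore Gibbs' inequality. For the second, note that $\Phi_N(\beta,0)$ is convex and even in the teacher's parameter $\beta_*$. It cannot increase when $\beta_*$ is lowered to $\beta$, and at that point the expected log-likelihood ratio is a relative entropy.

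### B. Proof of Theorem 1

Lemma 2 and Eq. (17) give $\ell=0$ on $[0,\beta_p]$. Together with Eq. (16), this proves (a).

By Proposition 4, $\ell'_\pm<0$ on $(\bar\beta,\infty)$ and $\ell'_\pm\ne0$ on $(\beta_p,\bar\beta)$. The latter interval is nonempty only when $\bar\beta=\beta_*$. Suppose that $\ell'_-(\beta')<0$ at some point $\beta'$ in it. Then
$$\max_{[\beta_p,\beta']}\ell>\ell(\beta')\ge0=\ell(\beta_p),$$
so the maximum is attained in the interior. There $\ell'_-\ge0\ge\ell'_+\ge\ell'_-$, and both derivatives vanish. This is a contradiction, so $\ell'_\pm>0$ on $(\beta_p,\bar\beta)$.

On a compact subset of $(\beta_p,\infty)\setminus\{\bar\beta\}$, no admissible solution has $D=0$. Hence $|D|$ is bounded below there, independently of the subsequence. Eq. (16) now proves (b) for bounded $\beta$.

For large $\beta$, Hoeffding's inequality and a union bound show that w.h.p.
$$\max_{\xi,h}\sum_{i,\mu}\sigma_i^\mu\xi_ih_\mu\le MN\tau+\sqrt{2MN(M+N)}.$$
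On this event $\partial_\beta\ln Z_N=O(N)$ uniformly in $\beta$. Thus there is a constant $C$ such that $\Psi_N\le C$ everywhere and $\ell_N'\le-1$ on $[C,\infty)$. ∎

### C. Proof of Theorem 2

(a) Take $\epsilon$ small. After one step the iterates are bounded by $C$. By Theorem 1 and Eq. (16), each further step that starts outside $I=[\beta_*-\epsilon,\beta_*+\epsilon]$ moves towards $I$ by at least a fixed amount. The map $\Psi_N$ is nondecreasing and moves both endpoints of $I$ inwards. An iterate can therefore neither jump over $I$ nor leave it.

(b) By Eq. (18), $\beta_*$ maximizes $\ell$, so $\ell'_\pm(\beta_*)=0$. Convexity of $\Phi$ gives
$$\ell(\beta+x)\ge\ell(\beta)+x\ell'_\pm(\beta)-\alpha x^2/2.$$
Apply this at $\beta$ with $x=\ell'_\pm(\beta)/\alpha$, and at $\beta_*$ with $x=\beta-\beta_*$. We get
$$\frac{\ell'_\pm(\beta)^2}{2\alpha}\le\ell(\beta_*)-\ell(\beta)\le\frac\alpha2(\beta-\beta_*)^2.$$
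So the solutions in Eq. (17) satisfy $|D|\le|\beta-\beta_*|$.

Take any sequence of admissible solutions satisfying this bound, with $\beta\to\beta_*$. By compactness and Proposition 4, it converges to the solution $m_k=R_k=q_k$. For this limit, Lemma 1(iii) is strict. Indeed, it is the Cauchy–Schwarz inequality $\operatorname{Var}t_k\ge(\mathbb E\,zt_k)^2$, and $t_k$ is not affine in $z$. Lemma 1(iv) then gives $p_k(\gamma_k)>\chi_k\gamma_k$.

The function $p_k(s)-\chi_ks$ is decreasing, so it is positive on some interval $[0,\gamma_k+\epsilon']$ with $\epsilon'>0$. Along the sequence these functions converge uniformly, and $\limsup T_k^-\le\gamma_k$. Condition (10) therefore holds eventually, and Lemma 3 makes the overlaps constant.

We may now use Eq. (15). By Eq. (13), $\theta_k\to c_k\in[0,1)$, and so
$$D=-(J+o(1))(\beta-\beta_*).$$
This shows that $0<J\le1$, and Eq. (16) gives the claim.

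(c) As in (a), w.h.p. $\beta_n\le\beta_c+\epsilon$ after a bounded number of steps. For each fixed $n$, monotonicity and Theorem 1(a) give
$$\beta_n\ge\Psi_N^{\,n}(\beta_c-\epsilon/2)=\beta_c-\epsilon/2+o(1)$$
in probability. ∎

## V. Conclusion

Outside the paramagnetic plateau, the Nishimori condition identifies the temperature of this RBM. In the learnable regime, one cold start makes restarts unnecessary, while a hot start can be trapped forever. A reading close to $\alpha^{-1/4}$ should not be taken as a measurement of feature strength, since a cold start returns it for every undetectable feature.

Our theorems concern the exact EM map. For the message passing implementation of Ref. [4], Eq. (15) shows that every informative replica symmetric fixed point has $\beta=\beta_*$, but we have not analyzed its transient. We have also not counted the stationary points inside the $o(1)$ window around $\beta_*$. We expect there to be only one, with variance $1/(MJ)$.

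The proof uses the fact that one energy inequality holds in both layers at once. In a deeper network it controls only a sum over layers, and the existence of spurious temperatures there remains open.

## Appendix A: Derivation of the cavity equations

We prove Proposition 5. Equations of this type were derived for non-convex spin glasses by Chen and Mourrat [13]. We follow the same cavity strategy and keep the term that couples the two magnetizations.

At finite $N$, let $m_1,m_2$ be the empirical means of $\xi,h$. Let $R_1=\xi\cdot\xi'/N$ and $R_2=h\cdot h'/M$ for two replicas.

**Perturbation.** Enumerate the triples $(w_{j,1},w_{j,2},n_j)\in(\mathbb Q\cap[0,1])^2\times\mathbb N$ by $j\ge3$, with $n_j\le j$. Let $Y_j$ be independent centered Gaussian fields with covariances $[(w_{j,1}R_1+w_{j,2}R_2)/2]^{n_j}$. Add to $\mathcal H$ the term
$$N^{3/4}(x_1m_1+x_2m_2)+N^{3/8}\sum_{j\ge3}2^{-j}x_jY_j,\qquad x_j\in[1,2].\tag{A1}$$
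For any choice of $x$, the perturbed free energy is convex in $(\beta,b)$ and differs from $\Phi_N$ by $O(N^{-1/4})$. Every limit of its gradient is thus a subgradient of $\Phi$. By Gaussian integration by parts, the gradient is
$$\Big(\frac MN\,\mathbb E\big\langle\beta(1-R_1R_2)+\beta_*m_1m_2\big\rangle,\ \ \mathbb E\langle m_1\rangle\Big).\tag{A2}$$

**Removing two spins.** Let $\mathcal H'$ consist of the terms of $\mathcal H$ that involve neither $\xi_N$ nor $h_M$, together with the perturbation (A1) built from the remaining spins. The full perturbed Hamiltonian has the same mean and covariance, up to uniform errors $o(1)$, as
$$\mathcal H'+\xi_N(\alpha\beta\beta_*m_2+b+G_1)+h_M(\beta\beta_*m_1+G_2).\tag{A3}$$
Here $G_1,G_2$ are independent centered Gaussian fields on the remaining spins, with covariances $\alpha\beta^2R_2$ and $\beta^2R_1$. By Gaussian interpolation, expected Gibbs averages of bounded functions of two replicas differ by $o(1)$ between these two Hamiltonians.

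**Structure of the reduced system.** The log-partition function of $\mathcal H'$ has fluctuations $O(\sqrt N)=o(N^{3/4})$. The usual convexity argument in the parameters $x_j$ then gives two properties on average over $x$ (Ref. [14], Ch. 3, and Ref. [15]). The magnetizations concentrate around constants, and the multi-species Ghirlanda–Guerra identities hold asymptotically. Choose $x=x(N)$ with both properties. Pass to a subsequence along which the magnetizations and the laws of the overlap arrays converge.

Panchenko's ultrametricity and synchronization theorems [14,15] describe any limit that satisfies these identities. Its two off-diagonal overlap arrays are non-negative, nondecreasing, continuous functions of a single array. That array is a limit in law of the overlap arrays of finite Ruelle probability cascades.

**Restoring the two spins.** By concentration, we may replace the deterministic fields in Eq. (A3) by the constants $a_1,a_2$ of Eq. (7). Summing over $\xi_N$ and $h_M$ reweights the reduced Gibbs measure by $\cosh(a_1+G_1)\cosh(a_2+G_2)$. This weight is at least one and has bounded moments of every order. By polynomial approximation, the reweighted averages are continuous functions of the law of the overlap arrays (Ref. [14], Ch. 1). We may therefore compute them on finite cascades and pass to the limit.

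For a finite cascade we use the standard reweighting formulas [14,16]. The law of the overlap is unchanged. Since $G_1$ and $G_2$ are independent, the cascade recursion splits into one Parisi equation for each spin. Spin $k$ has the mean given by Eq. (5), and its two-replica correlation, conditional on the overlaps, is $p_k(T_k)$. By continuity of Eq. (5), these statements pass to the limit. In particular, for continuous $\varphi$,
$$\mathbb E\langle\xi_N\xi_N'\,\varphi(R_1,R_2)\rangle\to\mathbb E[p_1(T_1)\varphi(R_1,R_2)].$$

The full perturbed model is symmetric within each layer. Hence the left side equals $\mathbb E\langle R_1\varphi(R_1,R_2)\rangle$, and $\mathbb E\langle\xi_N\rangle=\mathbb E\langle m_1\rangle$. As $\varphi$ is arbitrary, this proves Eq. (8) and the magnetization equation for $k=1$. The case $k=2$ is identical.

The gradient (A2) converges to $(\alpha(\beta+D),m_1)$. Since $\Phi$ is even and convex in $b$, and $b>0$, we have $m_1\ge0$. Then $a_2\ge0$, and so $m_2\ge0$. ∎

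## Appendix B: Fluctuations on the plateau

We prove Theorem 3 with the cycle expansion of Aizenman, Lebowitz and Ruelle [17]. Banerjee [18] used cycle counts in the same way for the Sherrington–Kirkpatrick model with a ferromagnetic term, at a fixed temperature.

Work in the gauge of Sec. IV and put $v=\sqrt N\tanh(\beta/\sqrt N)$. Then
$$L_N=\sum_\Gamma\Big(\frac v{\sqrt N}\Big)^{|\Gamma|}\prod_{e\in\Gamma}\sigma_e=\sum_nA_nv^n,$$
where $\Gamma$ runs over the edge sets of the complete bipartite graph in which all degrees are even.

**Tightness.** Let $\operatorname{Av}$ denote the uniform average over spins, and write $s_e=\xi_ih_\mu$ for the edge $e=(i,\mu)$. Then
$$\mathbb EL_N^2=\operatorname{Av}\prod_e\Big[1+\frac{\tau v}{\sqrt N}(s_e+s_e')+\frac{v^2}Ns_es_e'\Big].$$
Use $1+x\le e^x$, Hölder's inequality, and the bound
$$\operatorname{Av}\exp\Big(\frac cN\sum_es_e\Big)\le\Big(1-\frac{c^2M}N\Big)^{-1/2}\qquad(c^2M<N).$$
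It follows that $\mathbb EL_N^2\le C$ at some fixed $v=v_0>0$. All products of the $\sigma_e$ have non-negative expectation, so $\mathbb EA_n^2\le Cv_0^{-2n}$. The polynomials $L_N$ are therefore tight as analytic functions on $|v|<v_0$. It remains to find the joint limits of their coefficients.

**Limit.** Write $\sigma_e=\tau+\eta_e$ and expand. Let $\Lambda\subset\Gamma$ be the set of edges that carry a factor $\eta_e$. Denote by $\operatorname{ex}$ the number of edges of a graph minus its number of non-isolated vertices. Products of the $\eta_e$ over distinct sets are orthogonal. Counting embeddings then shows that the terms with $(\Gamma,\Lambda)$ of a given isomorphism type have total second moment
$$O\big(N^{\operatorname{ex}\Lambda-2\operatorname{ex}\Gamma}\big).$$
All degrees in $\Gamma$ are at least two, so $\operatorname{ex}\Gamma\ge\max(0,\operatorname{ex}\Lambda)$. A type survives only if $\Gamma$ is a union of vertex-disjoint cycles and $\Lambda$ is a union of some of them.

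The number of cycles of length $2k$ is asymptotic to $(NM)^k/2k$, for $k\ge2$. Cycles carrying only $\tau$ contribute the exponential of the middle term of Eq. (4). For cycles carrying only $\eta$, we use the central limit theorem for signed cycle counts, proved by the method of moments [17,19]. The standardized counts converge jointly to independent Gaussians $z_k$. Sums over vertex-disjoint unions, with $j_k$ cycles of length $2k$, converge in the same normalization to $\prod_k\mathrm{He}_{j_k}(z_k)/j_k!$, where $\mathrm{He}_j$ is the Hermite polynomial.

The identity $\sum_j\mathrm{He}_j(z)x^j/j!=e^{xz-x^2/2}$ now gives the other two terms of Eq. (4). Since $v\to\beta$, we conclude that $L_N\to e^G$ in law, as analytic functions on a disc around zero. This proves the convergence for small $\delta$.

**Consequences.** As a series in $\beta^2$, the function $G$ has independent non-degenerate Gaussian coefficients from order $\beta^4$ onwards. For any polynomial $Q$, it therefore lies with positive probability in any given $C^1[0,\delta]$ neighborhood of $\beta^4Q(\beta^2)$. Choose $Q$ so that this function has $n$ strict local maxima in $(0,\delta)$ and a negative slope at $\delta$. Every function in a small enough neighborhood has at least $n$ local maxima and a negative slope at $\delta$. When $\ell_N'(\delta)<0$, monotonicity of $\Psi_N$ and $\Psi_N(0)=0$ make $[0,\delta]$ invariant.

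Finally, $L_N=1+A_4v^4+O(v^6)$, and $A_4$ converges in law to $\alpha^2\beta_*^4/4+\alpha z_2/2$. Its sign decides whether zero is a local maximum, which gives the stated probability. ∎
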